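# An Asymptotically Best Invariant Discriminant Rule for Unequal Covariance Matrices for Large Dimension and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classification between two $p$-variate normal populations with unknown means and covariance matrices, when both sample sizes are proportional to $p$ and exceed $(1+\gamma)p$ for a fixed $\gamma>0$. We construct a single affine invariant rule, computable in polynomial time, which is asymptotically as good as every affine invariant rule trained on slightly shorter samples. If the competitor has $O(p^{1-c})$ fewer observations, the misclassification probability of our rule exceeds that of the competitor by at most $O(p^{-c})$, where $c>0$ is an absolute constant. The bound is uniform over all pairs of normal populations, and the competitor may be designed with knowledge of the true parameters.

*Mathematics Subject Classification.* Primary 62H30, secondary 62C20, 60B20.

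*Key words and phrases.* Asymptotic sufficiency, Invariant rule, Large dimension and sample sizes, Misclassification probability, Sample quadratic discriminant function.

## 1. Introduction

An observation $x$ comes from $\Pi_1:\mathrm N_p(\mu_1,\Sigma_1)$ or $\Pi_2:\mathrm N_p(\mu_2,\Sigma_2)$, with given prior probabilities $\pi_1,\pi_2$. The parameter $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ is unknown, and independent samples of sizes $N_1,N_2$ are available. A rule $\varphi$ is the probability of assigning $x$ to $\Pi_2$, as a function of $x$ and the samples. Its misclassification probability is

$$R(\varphi;\theta)=\pi_1\mathrm P(2|1)+\pi_2\mathrm P(1|2).$$

A rule is *invariant* if it is unchanged when one nonsingular affine transformation is applied to all the data. Fisher's rule and the likelihood ratio rule are invariant. So is every rule based on the sample quadratic discriminant function (SQDF)

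$$(x-\bar x_1)'S_1^{-1}(x-\bar x_1)-(x-\bar x_2)'S_2^{-1}(x-\bar x_2)+\log|S_1S_2^{-1}|, \tag{1.1}$$

where $\bar x_i,S_i$ are the sample means and covariance matrices. We put

$$R^*(\theta;N_1,N_2)=\inf\{R(\varphi;\theta):\varphi\text{ invariant}\}. \tag{1.2}$$

The minimizing rule cannot be used in practice. It depends on the $p$ roots of $|\Sigma_2-\lambda\Sigma_1|=0$ and on the position of $\mu_2-\mu_1$ relative to the corresponding vectors.

For a common covariance matrix, Fujikoshi and Seo (1998) approximated the errors of a class of rules for large dimension and samples, and Matsumoto (2004) found an optimal member of such a class. Lolas (2020) optimized the shrinkage of the sample eigenvalues in the linear rule.

For unequal covariance matrices, Wakaki (1990) compared the linear and quadratic rules for large samples in the proportional case. Matsumoto and Wakaki expanded the misclassification probability of (1.1) for large dimension and samples; several of their simulated values of $\mathrm P(2|1)$ exceed $1/2$ and increase with $p$. Yang and Cheng (2018) corrected (1.1) for the dimension, and Aoshima and Yata (2019) studied the consistency of a family of quadratic rules. Under sparsity, see Jiang, Wang and Leng (2018) and Cai and Zhang (2021). These works treat particular families of rules or structured parameters. They do not decide whether some other invariant rule could do much better at a given $\theta$.

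The purpose of this paper is to show that one rule attains (1.2) asymptotically at every $\theta$. We assume throughout that, for a fixed $0<\gamma<1$,

$$(1+\gamma)p\le N_i\le p/\gamma,\qquad p^{1-c}\le m\le\gamma p/10, \tag{1.3}$$

where $m$ is an integer and $c>0$ is a small absolute constant. For example, $m=\lfloor p/\log p\rfloor$ is allowed for large $p$. We construct an invariant rule $\varphi_m$ such that

$$R(\varphi_m;\theta)\le R^*(\theta;N_1-4m,N_2-4m)+Cp^{-c}\quad\text{for all }\theta, \tag{1.4}$$

where $C$ depends only on $\gamma$. No condition is placed on the means or on the positive definite matrices $\Sigma_i$. Thus knowledge of $\theta$ is worth only a vanishing fraction of the sample to an invariant rule.

The main step is a sufficiency theorem. Unless a simple statistic already separates the populations, $x$ can be compressed into a small number of linear and quadratic forms with asymptotically no loss, and the SQDF of these forms is optimal.

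Competing with the best invariant oracle is an idea of Robbins (1951). It was developed for covariance estimation by Ledoit and Wolf (2012) and Lam (2016), the latter by sample splitting, and for discrete distributions by Orlitsky and Suresh (2015). Selection by a validation sample is classical (Devroye (1988)). Our choice of a sample size at which a martingale increment is small resembles the argument of Montanari (2008).

In Section 2 we define the rule and prove (1.4). In Section 3 we compare it with other rules. Two auxiliary lemmas are proved in the Appendix.

## 2. Asymptotic optimality

### 2.1. The discriminant rule

The last $m$ observations from each population are the *validation samples*, and the preceding $m$ are the *fitting samples*. For $s=0,\dots,2m$, *stage $s$* consists of the first $N_i-4m+s$ observations from $\Pi_i$, $i=1,2$.

At a given stage let $\bar x_i$ be the sample mean, and let $pB_i\sim\mathrm W_p(n_i,\Sigma_i)$ be the matrix of centered sums of squares and products. Almost surely there are a unique nonsingular $M$ and a unique $T=\mathrm{diag}(t_1,\dots,t_p)$, $0<t_1<\dots<t_p<1$, such that

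$$B_1=MTM',\qquad B_2=M(I-T)M',$$

and $e=M^{-1}(\bar x_2-\bar x_1)$ has positive entries. We put $z=M^{-1}(x-\bar x_1)$. The variables $t=(t_j)$, $e$ and $z$ are invariant. We write $M_s$ when the stage matters.

With $u=p/(n_1+n_2)$ and $v=n_1/(n_1+n_2)$, let

$$t_\pm=\big(\sqrt{v(1-u)}\pm\sqrt{u(1-v)}\big)^2 .$$

For an integer $J\ge2$, divide $[t_-,t_+]$ into equal intervals $I_1,\dots,I_J$, and extend the first and the last outward by $1/J$. Let $V_b$ be the space of vectors which are supported on $\{j:t_j\in I_b\}$ and orthogonal to $e$. Let $V_0$ be the orthogonal complement of $V_1\oplus\dots\oplus V_J$. It has an orthonormal basis consisting of the normalized restrictions of $e$ to the nonempty groups, and the coordinate vectors of the roots outside $\bigcup I_b$.

With $P_b$ the projection onto $V_b$, define

$$Y=\big(P_0z,\ |P_1z|^2,\dots,|P_Jz|^2\big). \tag{2.1}$$

Here $P_0z$ is written in the above basis, and null spaces $V_b$ are omitted.

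At every stage we form the following real statistics.

1. $z_1$, $z_p$, $e'z$, $z'T^{-1}z$ and $(z-e)'(I-T)^{-1}(z-e)$.
2. $z'P\hat Dz$, where $P$ projects onto the first $k$ or the last $k$ coordinates, $1\le k\le p$. The matrix $\hat D$ is the mean of $zz'$ over the second fitting sample minus its mean over the first.
3. For $2\le J\le p$, the SQDF of $Y$, with the means and covariance matrices of $Y$ estimated from the fitting samples. It is omitted if an estimated matrix is singular.

A *candidate* assigns $x$ to one population if one of these statistics lies in a given interval, and to the other population otherwise. **The rule $\varphi_m$ is a candidate with the smallest $\pi$-weighted error on the validation samples**, ties being broken in a fixed way.

This rule is invariant. It requires polynomially many arithmetic operations and symmetric eigendecompositions. There are $O(p^2)$ statistics, so the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give

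$$R(\varphi_m;\theta)\le \mathrm E\Big[\inf_{\text{candidates}}\text{conditional error}\Big]+C\sqrt{(\log p)/m}. \tag{2.2}$$

The conditioning is on all the training data except the validation samples.

### 2.2. Populations which are easily separated

By invariance we take $\mu_1=0$, $\Sigma_1=I$, $\mu_2=\eta$ and $\Sigma_2=\Lambda=\mathrm{diag}(\lambda_j)$. We put

$$K=I-\Lambda^{-1},\qquad \ell=p^{3c}.$$

The norm $\|\cdot\|$ is the Frobenius norm, and $C$ denotes constants depending only on $\gamma$. We write $A\lesssim B$ if $A\le\ell^aB$ for all sufficiently large $p$, with an absolute exponent $a$. A quantity is *large* if it exceeds $\ell^a$ for a suitably large absolute $a$. Only finitely many exponents occur, and none depends on $c$. We choose $c$ last, so that all these powers of $\ell$ are at most $p^{1/100}$. Note that $m\gtrsim p$.

An event is *almost certain* if its complement has probability $O(p^{-k})$ for every $k$, uniformly in $\theta$.

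Using orthonormal contrasts, write $pB_i=X_iX_i'$ and $X_i=\Sigma_i^{1/2}Z_i$, where $Z_i$ is a $p\times n_i$ standard normal matrix. Let $B_2^0=Z_2Z_2'/p$, and let $t_j^0$ be the roots for the pair $(B_1,B_2^0)$. Let $q_j$ be the $j/p$ quantile of the Wachter density

$$\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi u\,t(1-t)},\qquad t_-\le t\le t_+ .$$

By (1.3), the numbers $t_-$, $1-t_+$ and $t_+-t_-$ are bounded away from zero. Let $\mathcal G$ be the event that, at every stage,

- the singular values of $Z_i/\sqrt p$ lie in $[1/C,C]$, and $|\Sigma_i^{-1/2}(\bar x_i-\mu_i)|\le C$;
- $\max_j|t_j^0-q_j|\le p^{-1/3}$.

This event is almost certain. The first assertion is standard (Davidson and Szarek (2001)). The second is a weak form of the eigenvalue rigidity theorem of Yang (2022), because the $t_j^0$ are distributed as null squared canonical correlations for dimensions $n_1,p$ and sample size $n_1+n_2$.

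We shall also use the following Lipschitz bounds. Put $B=B_1+B_2$, and let $\chi:[0,1]\to[0,1]$ have Lipschitz constant $L\ge1$. On pairs with $\|B_i^{\pm1}\|_{op}\lesssim1$, the matrices

$$B^{-1/2}B_1B^{-1/2},\qquad M\chi(T)M'=B^{1/2}\chi(B^{-1/2}B_1B^{-1/2})B^{1/2} \tag{2.3}$$

are Lipschitz functions of $(B_1,B_2)$ in $\|\cdot\|$, with constants $\lesssim1$ and $\lesssim L$ respectively. Indeed, a scalar Lipschitz function keeps its constant when applied to symmetric matrices in this norm. By the Hoffman–Wielandt inequality, $t$ is also Lipschitz with constant $\lesssim1$.

**Lemma 2.1.** *Either $R(\varphi_m;\theta)\le C\ell^{-1/3}$, or*

$$\|\Lambda^{\pm1}\|_{op}+|\eta|\lesssim1,\qquad \|\Lambda-I\|^2+\|K\|^2+|\mathrm{tr}K|\lesssim\sqrt p, \tag{2.4}$$

*and, almost certainly at every stage,*

$$\rho^4:=\sum_j\mathrm{dist}(t_j,[t_-,t_+])^4\lesssim1. \tag{2.5}$$

*Proof.* By (2.2), it suffices to find a good candidate whenever a condition fails. Each step assumes the bounds obtained in the preceding steps.

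(a) Suppose that $\max\lambda_j>\ell$. On $\mathcal G$ we have $C^{-1}\Sigma_i\le B_i\le C\Sigma_i$, so $t_1/(1-t_1)\le C/\ell$. Hence the conditional variance of $z_1$ under $\Pi_2$ is at least $\ell/C$ times that under $\Pi_1$. Take the interval of $\ell^{1/6}$ standard deviations about the mean under $\Pi_1$. Both errors are at most $C\ell^{-1/3}$. If $\min\lambda_j<1/\ell$, use $z_p$.

From now on $\|M^{\pm1}\|_{op}\lesssim1$ on $\mathcal G$.

(b) Suppose that $|\eta|$ is large. On $\mathcal G$, the conditional means of $e'z$ differ by $(\bar x_2-\bar x_1)'B^{-1}\eta\gtrsim|\eta|^2$. The standard deviations are $\lesssim|\eta|$, so Chebyshev's inequality applies.

(c) We have $z'T^{-1}z=p|x-\bar x_1|^2/V$, where $V\sim\chi^2_{n_1-p+1}$ is independent of the numerator. The two means of $|x-\bar x_1|^2$ differ by $\mathrm{tr}\Lambda-p+|\eta|^2$, and its standard deviations are $\lesssim\sqrt p$. The relative standard deviation of $V$ is $O(p^{-1/2})$. Hence a threshold rule succeeds if $|\mathrm{tr}\Lambda-p|/\sqrt p$ is large.

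The last statistic in item 1 treats $|\mathrm{tr}\Lambda^{-1}-p|$ in the same way. In the remaining case (2.4) holds, since $\mathrm{tr}\Lambda+\mathrm{tr}\Lambda^{-1}-2p=\sum(\lambda_j-1)^2/\lambda_j$.

(d) On $\mathcal G$, $\rho$ is a Lipschitz function of $(Z_1,Z_2)$ with constant $\lesssim p^{-1/2}$. Extend it to a globally Lipschitz function and apply Gaussian concentration. Then, almost certainly, $\rho$ is within 1 of a constant depending on the stage. If none of these constants is large, (2.5) follows.

Otherwise $\rho$ is almost certainly large at some fixed stage. Since $\sum_{k\le p}1/k\le1+\log p$, there are $k$ and $\varepsilon$, with $k\varepsilon^4$ large, such that the first $k$ or the last $k$ roots are at distance at least $\varepsilon$ from $[t_-,t_+]$. In particular $\varepsilon\ge p^{-1/4}$. Let $P$ project onto these coordinates.

For one of these roots $t_j$, let $h$ be the $j$-th column of $M'^{-1}$. Then $h'B_1h=t_j$ and $h'B_2h=1-t_j$. The ratio $h'B_1h/h'(B_1+B_2^0)h$ lies in $[t_1^0,t_p^0]$, so it differs from $t_j$ by at least $\varepsilon/2$. Therefore

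$$\varepsilon/2\le|h'(B_2-B_2^0)h|\lesssim|(\Lambda^{1/2}-I)h|\le|(\Lambda-I)h| .$$

Let $D$ be the expectation of $\hat D$ given the stage. It differs from $M^{-1}(\Lambda-I)M'^{-1}$ by a matrix of Frobenius norm $\lesssim1$. Thus $\|DP\|^2\gtrsim k\varepsilon^2$.

Given $\hat D$, the two means of $z'P\hat Dz$ differ by $\mathrm{tr}(P\hat DD)$. This difference has expectation $\|DP\|^2$ and variance $\lesssim k$. The conditional variances of the statistic are $\lesssim\|P\hat D\|^2$, and $\mathrm E\|P\hat D\|^2\lesssim k(1+p/m)\lesssim k$. Since $k\varepsilon^2/\sqrt k$ is large, the inequalities of Chebyshev and Markov give a threshold rule with expected error at most $C/\ell$. ∎

In the rest of Section 2 we assume (2.4) and (2.5), until Theorem 2.2. All fixed moments of $\|M^{\pm1}\|_{op}$ are then polynomially bounded in $p$. By Hölder's inequality, the complement of an almost certain event contributes $O(p^{-10})$ to the expectations of the matrices below. We use this without further mention.

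**Lemma 2.2.** *Let $\ell\le J\le p^{1/20}$. Almost certainly, at every stage,*

$$\min_{b\ge1}\dim V_b\gtrsim pJ^{-3/2},\qquad \dim V_0\lesssim J^4, \tag{2.6}$$

*and every interval of length $J^{-2}$ contains $\lesssim pJ^{-2}$ roots. For $\chi$ as in (2.3),*

$$\mathrm E\{\mathrm{tr}(KM\chi(T)M')\}^2\lesssim L^2p. \tag{2.7}$$

*Proof.* On $\mathcal G$ we have $\|B_2-B_2^0\|\lesssim p^{1/4}$, so $\sum(t_j-t_j^0)^2\lesssim\sqrt p$. Hence the number of $j$ with $|t_j-q_j|>p^{-1/6}$ is $\lesssim p^{5/6}$. It follows that the number of roots in any interval differs from $p$ times its Wachter mass by $\lesssim p^{5/6}$. The Wachter density is bounded and gives each $I_b$ mass at least $J^{-3/2}/C$. This proves the assertions on the counts, and the bound on $\dim V_0$ follows from (2.5).

By (2.3), replacing $B_2$ by $B_2^0$ changes the trace in (2.7) by $\lesssim L\|K\|p^{1/4}\lesssim L\sqrt p$. After the replacement, $M\chi(T)M'$ has an orthogonally invariant law and is bounded by $B_1+B_2^0$. The second moment of the trace is then at most $C\{(\mathrm{tr}K)^2+\|K\|^2\}\lesssim p$. ∎

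### 2.3. Asymptotic sufficiency of the compressed observation

Let $\mathcal D_s$ be the $\sigma$-field of invariant functions of the stage $s$ data. It is generated by $t$, $e$ and

$$U_1=(pT)^{-1/2}M^{-1}X_1,\qquad U_2=\{p(I-T)\}^{-1/2}M^{-1}X_2 .$$

The $U_i$ are uniformly distributed on Stiefel manifolds and independent of $(M,t,e,z)$. Averaging over them shows that an invariant rule may be replaced by a function of $(t,e,z)$ with the same errors. We put

$$G_s=\mathrm E[M_s'KM_s|\mathcal D_s],\qquad H_s=\mathrm E[M_0'KM_0|\mathcal D_s].$$

Then $G_s$ is a function of $(t,e)$, and $H_s$ is a martingale. The matrix $F_s=M_0^{-1}M_s$ is $\mathcal D_s$-measurable, and $G_s=F_s'H_sF_s$. Since $B_1+B_2$ increases with the stage, $\|F_s^{-1}\|_{op}\le1$. Consequently

$$\sum_{s<m}\mathrm E\|H_{s+1}-H_s\|^2\le\mathrm E\|G_m\|^2. \tag{2.8}$$

Let $\mathcal O=\prod_{b\ge1}SO(V_b)$. Its elements fix $e$. Let $\mathcal A$ consist of the matrices $ww_*'-w_*w'$, where $\{w,w_*\}$ runs over the pairs in an orthonormal basis of each $V_b$, $b\ge1$.

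With these generators the Laplacian on $SO(k)$, $k\ge3$, has spectral gap $k-1$. Thus, under (2.6), the Poincaré inequality on $\mathcal O$ is

$$\mathrm{Var}(\psi)\lesssim\frac{J^{3/2}}p\sum_{A\in\mathcal A}\int_{\mathcal O}(\partial_A\psi)^2, \tag{2.9}$$

for either left or right derivatives. Each $I_b$ has length $O(1/J)$. With $[A,T]=AT-TA$, we therefore have

$$\|[A,T]\|\le CJ^{-1}\|A\|\qquad(A\in\mathrm{span}\,\mathcal A). \tag{2.10}$$

**Lemma 2.3.** *Let $s<m$ and $\ell\le J\le p^{1/20}$. For a rule $\varphi(t,e,z)$ at stage $s$, put $\bar\varphi(t,e,z)=\int_{\mathcal O}\varphi(t,e,Oz)\,dO$. Then*

$$|R(\varphi;\theta)-R(\bar\varphi;\theta)|^2\lesssim pJ^{-1/2}\,\mathrm E\|H_{s+1}-H_s\|^2+p^{-5}.$$

*Proof.* Let $x$ come from $\Pi_i$, and let $g_i$ be the density of $(\bar x_2-\bar x_1,x-\bar x_1)$. The Jacobian of $(M,t)\mapsto(B_1,B_2)$ is proportional to $|\det M|^{p+2}\prod_{j<k}(t_k-t_j)$ (Anderson (1984), Chapter 13). So the density of $(M,t,e,z)$ is a function of $t$ times

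$$|\det M|^{n_1+n_2+2-p}\exp\Big\{-\frac p2\mathrm{tr}(M'\Lambda^{-1}M)-\frac p2\mathrm{tr}(M'KMT)\Big\}g_i(Me,Mz).$$

Its integral over $M$ is defined for every symmetric $0<T<I$. This integral is unchanged by $(T,e,z)\mapsto(OTO',Oe,Oz)$ for orthogonal $O$.

Differentiate this invariance in the direction $A\in\mathcal A$, and recall that $Ae=0$. For the conditional density $f(z)$ of $z$ given $(t,e)$, we obtain

$$(Az)'\nabla\log f(z)=\frac p2\,\mathrm{tr}\big(\mathrm E[M'KM|t,e,z]\,[A,T]\big).$$

The same calculation without $z$ gives $\mathrm{tr}(G_s[A,T])=0$. We may therefore replace the conditional expectation by

$$\Delta=\mathrm E[M'KM|t,e,z]-G_s .$$

By (2.10) and Bessel's inequality,

$$\sum_{A\in\mathcal A}\{(Az)'\nabla\log f\}^2\le Cp^2J^{-2}\|\Delta\|^2 .$$

Let $\bar h$ be the average of $h=\sqrt f$ over $\mathcal O$. Apply (2.9) to $O\mapsto h(Oz)$ and integrate in $z$. When (2.6) holds, this gives

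$$\int(h-\bar h)^2dz\lesssim pJ^{-1/2}\,\mathrm E[\|\Delta\|^2|t,e].$$

Since $\int(\varphi-\bar\varphi)\bar h^2dz=0$, we also have

$$\Big|\int(\varphi-\bar\varphi)f\,dz\Big|\le\int|h^2-\bar h^2|\,dz\le2\Big\{\int(h-\bar h)^2dz\Big\}^{1/2}.$$

Finally, identify $x$ with the observation from $\Pi_i$ which is added at stage $s+1$. The invariant $\sigma$-field $\mathcal D$ of stage $s$ and $x$ lies between $\mathcal D_s$ and $\mathcal D_{s+1}$, and

$$\Delta=F_s'\big(\mathrm E[M_0'KM_0|\mathcal D]-H_s\big)F_s .$$

Hence $\mathrm E\|\Delta\|^2\lesssim\mathrm E\|H_{s+1}-H_s\|^2+p^{-10}$, which proves the lemma. ∎

It remains to bound the right side of (2.8). The immediate bound, of order $\|K\|^2\lesssim\sqrt p$, is too weak. We improve it by using the smoothing effect of averaging over subsamples.

**Lemma 2.4.** *Let $Z$ be a $p\times n$ standard normal matrix and $2\le r\le n-p$. Suppose that $f(Z)$ is square integrable and depends only on the first $n-r$ columns. Then $g(Z)=\int_{O(n)}f(ZO)\,dO$ is weakly differentiable, and*

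$$\mathrm E\|\nabla g\|^2\le(2n/r)\,\mathrm Ef^2 .$$

The proof is in the Appendix.

**Lemma 2.5.** $\mathrm E\|G_m\|^2\lesssim1$.

*Proof.* Put $\sigma_s^2=1+\mathrm E\|G_s\|^2$ and $r=\lfloor m/\ell\rfloor-1\gtrsim p$. Let $s'=s+r+1\le2m$. We shall show that, for $\ell\le J\le p^{1/20}$,

$$\sigma_s\lesssim J^4+J^{-1/4}\sigma_{s'}. \tag{2.11}$$

*Averaging.* Let $\Gamma=M_sG_sM_s'$. Then

$$\mathrm E\,\mathrm{tr}(K\Gamma)=\sigma_s^2-1,\qquad \mathrm E\|\Gamma\|^2\lesssim\sigma_s^2 .$$

All the notation below refers to stage $s'$. Put $d=\bar x_2-\bar x_1$.

Choose the contrasts so that the first columns of $X_i$ are those of stage $s$, and the next column contrasts the means of the old and the new observations. Then $\Gamma$ depends only on $d$ and on the first $n_i-r$ columns of each $X_i$.

Let $\bar\Gamma$ be the average of $\Gamma$ under $X_i\mapsto X_iO_i$, $O_i\in O(n_i)$. It has the same expectation as $\Gamma$, and it is a function of $(B_1,B_2,d)$. It is equivariant: a linear transformation $W$ of the data changes it into $W\bar\Gamma W'$.

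Apply Lemma 2.4 to each entry, conditionally on $d$ and on the other residual matrix. For a function $g$ of $B_i$, the chain rule gives $\|\nabla_{B_i}g\|^2\lesssim p\|\nabla_{Z_i}g\|^2$ on $\mathcal G$. Hence

$$\mathrm E\big[1_{\mathcal G}\|\nabla_{B_i}\bar\Gamma\|^2\big]\lesssim p\,\sigma_s^2, \tag{2.12}$$

where the norm is the Hilbert–Schmidt norm of the derivative.

*Approximate invariance.* The matrix $\Phi=M^{-1}\bar\Gamma M'^{-1}$ is $\mathcal D_{s'}$-measurable, and $\mathrm E\|\Phi\|^2\lesssim\sigma_s^2$. For $A\in\mathcal A$, the transformations $M\exp(\varepsilon A)M^{-1}$ fix $d$. Differentiating the equivariance gives

$$M[A,\Phi]M'=(\nabla_{B_1}-\nabla_{B_2})\bar\Gamma\,\big(M[A,T]M'\big). \tag{2.13}$$

This is valid for weak derivatives. For fixed $d$, the differentiated identity holds almost everywhere on a basis of the Lie algebra of the stabilizer of $d$, and hence on all of it.

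Let $\Phi^*$ be the average of $O\Phi O'$ over $\mathcal O$. Combining (2.9), (2.10), (2.12) and (2.13), we obtain

$$\mathrm E\|\Phi-\Phi^*\|^2\lesssim\frac{J^{3/2}}p\cdot J^{-2}\cdot p\,\sigma_s^2=J^{-1/2}\sigma_s^2 .$$

The matrix $\Phi^*$ commutes with $\mathcal O$. Under (2.6) it is therefore the sum of $\sum_{b\ge1}\beta_bP_b$ and a matrix supported on $V_0$, and

$$\sum_b\beta_b^2\lesssim J^{3/2}p^{-1}\|\Phi\|^2 .$$

Choose functions $0\le\chi_b\le1_{I_b}$, with Lipschitz constant $J^2$, which equal 1 on $I_b$ except within $J^{-2}$ of its ends. The matrix $1_{I_b}(T)-P_b$ is a projection of rank one supported on $V_0$. By the count in Lemma 2.2,

$$\Big\|\sum_b\beta_b\{1_{I_b}(T)-\chi_b(T)\}\Big\|^2\lesssim pJ^{-2}\sum_b\beta_b^2\lesssim J^{-1/2}\|\Phi\|^2 .$$

We thus have a $\mathcal D_{s'}$-measurable decomposition

$$\Phi=\sum_b\beta_b\chi_b(T)+\Phi_0+\Phi_1,$$

where $\Phi_0$ is supported on $V_0$, $\|\Phi_0\|\le C\|\Phi\|$ and $\mathrm E\|\Phi_1\|^2\lesssim J^{-1/2}\sigma_s^2$. If the counts in Lemma 2.2 fail, we take $\Phi_1=\Phi$ and the other terms zero.

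*Conclusion.* We insert this decomposition into $\sigma_s^2-1=\mathrm E\,\mathrm{tr}(M'KM\Phi)$.

- By (2.7) and the Cauchy–Schwarz inequality, the first term contributes $\lesssim(J\cdot J^4p)^{1/2}(J^{3/2}/p)^{1/2}\sigma_s\le J^4\sigma_s$.
- The second contributes $\lesssim J^2\sigma_s$, because $\|M'KM\|_{op}\lesssim1$ on $\mathcal G$ and $\dim V_0\lesssim J^4$.
- The third contributes $\mathrm E\,\mathrm{tr}(G_{s'}\Phi_1)\lesssim J^{-1/4}\sigma_{s'}\sigma_s$, because $\Phi_1$ is $\mathcal D_{s'}$-measurable.

This proves (2.11). Choose $J=\lceil\ell^a\rceil$ so that the coefficient of $\sigma_{s'}$, including the implicit factor, is at most $1/2$. Iterate $\lfloor\ell\rfloor$ times from $s=m$. Since $\sigma_s\le p$ at every stage, we obtain $\sigma_m\lesssim1+2^{-\lfloor\ell\rfloor}p\lesssim1$. ∎

We can now prove the sufficiency theorem.

**Theorem 2.1.** *Assume (1.3), (2.4) and (2.5), and let $p$ be sufficiently large. There are a stage $s<m$ and an integer $\ell\le J\lesssim1$, depending on $\theta$, with the following property. For every invariant rule $\varphi$ based on stage $s$, there is a rule $\bar\varphi$, depending only on $(t,e,Y)$, such that*

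$$R(\bar\varphi;\theta)\le R(\varphi;\theta)+\ell^{-1}.$$

*Almost certainly, $\dim Y\lesssim1$.*

*Proof.* By (2.8) and Lemma 2.5, some $s<m$ satisfies $\mathrm E\|H_{s+1}-H_s\|^2\lesssim1/p$. Apply Lemma 2.3 with $J$ a sufficiently high power of $\ell$. The rule $\bar\varphi$ depends on $z$ only through $Y$, since $SO(V_b)$ is transitive on spheres. The bound on $\dim Y$ follows from (2.6). ∎

### 2.4. Misclassification probability of the proposed rule

Given the stage $s$ data, $z$ is normal under either population. The next lemma, proved in the Appendix, shows that $Y$ is nearly normal as well.

**Lemma 2.6.** *Let $z\sim\mathrm N_p(\nu,\Omega)$ with $|\nu|+\|\Omega^{\pm1}\|_{op}\lesssim1$. Let $V_0,\dots,V_J$ be fixed orthogonal subspaces with $J+\dim V_0\lesssim1$ and $\dim V_b\gtrsim p$ for $b\ge1$. Let $\hat{\mathrm N}$ be the normal law with the sample mean and covariance matrix of $m$ independent copies of $Y$ in (2.1). Then the expected total variation distance between $\hat{\mathrm N}$ and the law of $Y$ is $\lesssim p^{-1/4}$.*

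**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following holds. Under (1.3), for all prior probabilities, all $\mu_1,\mu_2$ and all positive definite $\Sigma_1,\Sigma_2$,*

$$R(\varphi_m;\theta)\le R^*(\theta;N_1-4m,N_2-4m)+Cp^{-c},$$

*where $C$ depends only on $\gamma$.*

*Proof.* We may suppose that $p$ is sufficiently large. Since $\ell^{-1/3}=p^{-c}$, Lemma 2.1 reduces the proof to the case where (2.4) and (2.5) hold. Take $s$ and $J$ from Theorem 2.1.

Let $R_Y$ be the Bayes error for classifying $Y$, given the stage $s$ data and the true $\theta$. No rule depending on $(t,e,Y)$ has conditional error below $R_Y$. Any invariant rule based on stage 0 is also one based on stage $s$. Hence Theorem 2.1 gives

$$\mathrm ER_Y\le R^*(\theta;N_1-4m,N_2-4m)+\ell^{-1}.$$

Almost certainly, the hypotheses of Lemma 2.6 hold conditionally under both populations. The Bayes rule for the two fitted normal laws is a threshold rule for the SQDF of $Y$, so it is a candidate. Its conditional error exceeds $R_Y$ by at most twice the sum of the two total variation distances. The expected excess is therefore $\lesssim p^{-1/4}$, and (2.2) completes the proof. ∎

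## 3. Comparison

### 3.1. Comparison at the same sample sizes

The loss of $4m$ observations disappears on averaging over the sample size.

**Corollary 3.1.** *Assume (1.3) with $m=\lceil p^{1-c}\rceil$. Let $R_k(\theta)$ be the error of $\varphi_m$ for the sample sizes $N_1+k$ and $N_2+k$. For every $\theta$,*

$$\frac1p\sum_{k=0}^{p-1}\big|R_k(\theta)-R^*(\theta;N_1+k,N_2+k)\big|\le Cp^{-c}.$$

*Proof.* Write $R_k^*=R^*(\theta;N_1+k,N_2+k)$. By invariance of $\varphi_m$ and Theorem 2.2 with $\gamma/2$ in place of $\gamma$,

$$0\le R_k-R_k^*\le R^*_{k-4m}-R^*_k+Cp^{-c}.$$

The sum of the differences on the right telescopes and is at most $4m$. ∎

### 3.2. Comparison with the sample quadratic discriminant function

A change of the cut-off point, or a bias correction of the three terms of (1.1), cannot give the property in Theorem 2.2.

**Theorem 3.1.** *Assume (1.3) and $\mu_1=\mu_2$. Suppose that $k=\lfloor p^{1/4}\rfloor$ of the $\lambda_j$ equal a sufficiently large constant $\lambda_0=\lambda_0(\gamma)$, and that the others equal 1. Then $R(\varphi_m;\theta)\to0$. For every sequence of rules depending on the data only through the three terms of (1.1), however, $\mathrm P(2|1)+\mathrm P(1|2)\to1$.*

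*Proof.* Consider stage 0 on $\mathcal G$. The minimax characterization of the roots gives $t_k\le C/\lambda_0$. The conditional covariance matrix of $(z_1,\dots,z_k)$ is therefore at most $(C/\lambda_0)I$ under $\Pi_1$, and lies between $I/C$ and $CI$ under $\Pi_2$. Its conditional mean has norm at most $C$. For large $\lambda_0$, comparing $\sum_{j\le k}z_j^2$ with $k/(2C)$ gives an invariant rule with error tending to zero. The first assertion follows from Theorem 2.2.

For the second, use the full samples and the representation in Lemma 2.2 of Matsumoto and Wakaki, which follows from the Bartlett decomposition. Up to fixed factors and an additive constant, the three terms are jointly distributed as

$$A_1/V_{11},\qquad A_2/V_{21},\qquad\sum_{j=1}^p\log(V_{1j}/V_{2j}).$$

Here $A_i=(x-\bar x_i)'\Sigma_i^{-1}(x-\bar x_i)$, and the $V_{ij}\sim\chi^2_{N_i-1-p+j}$ are independent of each other and of $(A_1,A_2)$.

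Couple the two populations by $x=y$ and $x=\Lambda^{1/2}y$, where $y$ is standard normal. This changes each $A_i$ by a factor $1+O_P(k/p)$. Multiplying $V_{i1}$ by that factor and dividing $V_{i2}$ by it restores all three terms. Given $y$ and the sample means, this changes the law of the $V_{ij}$ by $O_P(k/\sqrt p)=o_P(1)$ in total variation. Hence the two laws of the three terms are at total variation distance $o(1)$. ∎

### 3.3. Comments

The optimality in Theorem 2.2 is among affine invariant rules. Rules which use a distinguished coordinate system, for example to exploit sparsity, are not covered. The bound is additive, so it does not compare errors smaller than $p^{-c}$. We have not proved it with the same sample sizes on both sides, except in the averaged form of Corollary 3.1. The constant $c$ given by the proof is small, and we make no claim about performance for moderate $p$.

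## A. Appendix – Proofs of the auxiliary lemmas

*Proof of Lemma 2.4.* Replacing monomials by products of Hermite polynomials identifies the Hermite space of degree $k$ with the homogeneous polynomials of degree $k$. The reproducing kernel of the latter is the part of degree $k$ of $\exp\mathrm{tr}(Z\tilde Z')$. This identification commutes with $Z\mapsto ZO$. Conditional expectation given the first $n-r$ columns corresponds to setting the other columns equal to zero.

An invariant homogeneous polynomial has even degree $2d$ and has the form $q(ZZ')$. By Theorem 7.4.1 of Muirhead (1982), the reproducing kernel of these polynomials is

$$\sum_{|\kappa|=d}\frac{C_\kappa(ZZ'\tilde Z\tilde Z')}{4^d\,d!\,(n/2)_\kappa},\qquad (a)_\kappa=\prod_{(i,j)\in\kappa}\Big(a-\frac{i-1}2+j-1\Big).$$

Here the $C_\kappa$ are the zonal polynomials, and $\kappa$ has at most $p$ parts.

The kernels $C_\kappa(W\tilde W)/d!$ are the reproducing kernels of the summands in a direct sum decomposition of the polynomials on symmetric matrices (Faraut and Korányi (1994), Chapter XI). Thus the squared norm of $q(ZZ')$ is $4^d\sum_\kappa(n/2)_\kappa\|q_\kappa\|^2$, where the norms of the components $q_\kappa$ do not depend on $n$.

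Removing $r$ columns therefore multiplies the squared norm by at most

$$\vartheta_d=\max_{|\kappa|=d}\frac{((n-r)/2)_\kappa}{(n/2)_\kappa}\le\prod_{j=0}^{d-1}\Big(1-\frac r{n+2j}\Big)\le\Big(1+\frac{2d}n\Big)^{-r/2}\le\frac1{1+rd/n}.$$

Let $f_{2d}$ and $g_{2d}$ be the Hermite components of degree $2d$. Since $g$ is the orthogonal projection of $f$ onto the invariant functions,

$$\mathrm Eg_{2d}^2=\mathrm E[f_{2d}\,g_{2d}]\le(\vartheta_d\,\mathrm Ef_{2d}^2\,\mathrm Eg_{2d}^2)^{1/2}.$$

Hence $\mathrm E\|\nabla g\|^2=\sum_d2d\,\mathrm Eg_{2d}^2\le(2n/r)\mathrm Ef^2$. ∎

*Proof of Lemma 2.6.* Put $k_b=\dim V_b$. Dividing the quadratic coordinates of $Y$ by $\sqrt{k_b}$ does not change the assertion, so we do this. Write $z=\nu+\Omega^{1/2}\xi$ with $\xi$ standard normal.

The gradient in $\xi$ of each coordinate of $Y$ has the form $w+E\xi$, with $|w|\lesssim1$ and $\|E\|_{op}\lesssim p^{-1/2}$. In particular, the centered fourth moments of $Y$ are $\lesssim1$.

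We first bound the Fisher information of the density of $Y$ with respect to location. For each coordinate of $Y$ there is a vector field $v(z)$ along which that coordinate has derivative 1 and the others have derivative 0. For a linear coordinate it is a constant unit vector in $V_0$. For a quadratic coordinate it is $\sqrt{k_b}P_bz/(2|P_bz|^2)$.

By integration by parts, the corresponding score is the conditional expectation, given $Y$, of $\mathrm{div}\,v-v'\Omega^{-1}(z-\nu)$. In the linear case this variable has $L^2$ norm $\lesssim1$. In the quadratic case it equals

$$\frac{\sqrt{k_b}\,\{k_b-2-z'P_b\Omega^{-1}(z-\nu)\}}{2|P_bz|^2}.$$

The expression in braces has $L^4$ norm $\lesssim\sqrt{k_b}$, and $|P_bz|^{-2}$ has $L^4$ norm $\lesssim1/k_b$. So the Fisher information is $\lesssim1$. By the Cramér–Rao inequality, the covariance matrix $\Sigma_Y$ satisfies $\|\Sigma_Y^{-1}\|_{op}\lesssim1$.

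Let $Y^*$ be normal with the mean and covariance matrix of $Y$. Let $\tilde Y_j$ be the sum of the first Hermite component of $Y_j$ and half of its second. Nourdin, Peccati and Réveillac (2010) bound the Wasserstein distance $W_1(Y,Y^*)$, up to a factor polynomial in $\dim Y$, by

$$\|\Sigma_Y^{-1}\|_{op}\|\Sigma_Y\|_{op}^{1/2}\Big\{\sum_{i,j}\mathrm{Var}\big(\nabla Y_i\cdot\nabla\tilde Y_j\big)\Big\}^{1/2}.$$

By the form of the gradients, each variance is $\lesssim1/p$. Hence $W_1(Y,Y^*)\lesssim p^{-1/2}$.

Now add independent normal noise of covariance $\varepsilon^2I$. By the Fisher information bounds, this changes each law by $\lesssim\varepsilon$ in total variation. The two smoothed laws are at total variation distance $\lesssim W_1(Y,Y^*)/\varepsilon$. Taking $\varepsilon=p^{-1/4}$ shows that the distance between $Y$ and $Y^*$ is $\lesssim p^{-1/4}$.

Finally, the sample mean and covariance matrix have $L^2$ errors $\lesssim m^{-1/2}$, and $\|\Sigma_Y^{-1}\|_{op}\lesssim1$. By Pinsker's inequality, the expected total variation distance between $\hat{\mathrm N}$ and the law of $Y^*$ is $\lesssim m^{-1/2}$. ∎
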